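\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Assumption}{Assumption}

\title{A Short Proof of the Primal Gap Generalization Bound\\ for Stable Minimax Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{primal gap} measures how far a minimax learner is from the best worst-case risk. Ozdaglar, Pattathil, Zhang and Zhang bounded its generalization error for stable algorithms on nonconvex-concave problems, by analyzing the convergence and the stability of two auxiliary runs of gradient ascent. We give a self-contained proof of about one page that uses neither run. It applies the first-order optimality condition at two population points: a best response with a quadratic penalty, and an exact best response to the optimal model. The proof needs weaker assumptions, and it lowers the constants in the three terms of the bound from $2,1,4$ to $1,1,1$. The last of these constants is optimal.
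\end{abstract}

\section{Introduction}\label{sec:intro}

A minimax learner receives $n$ samples from a distribution $P_z$ and tries to solve
\begin{equation}\label{problem}
\min_{w\in W}\max_{\theta\in\Theta}E_{z\sim P_z}[f(w,\theta;z)].
\end{equation}
In minimization problems, a learner that is insensitive to any single sample generalizes, and the proof is an exchange of two samples \citep{bousquet,hardt}. For \eqref{problem} this argument meets two obstacles. If $f$ is only concave in $\theta$, the best response to $w$ can jump when $w$ moves slightly. Also, the empirical optimal value can be biased upward, which never happens in minimization.

Ozdaglar, Pattathil, Zhang and Zhang \citep{opzz} introduced the primal gap to account for the second effect. Their main theorem \citep[Theorem 3]{opzz}, restated in Appendix \ref{app:existing}, overcomes both obstacles. For each one, they run gradient ascent for $s$ steps, control its sensitivity by induction, invoke its convergence rate, and tune $s$. Since gradient ascent plays no part in the statement, we ask:
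\begin{center}
\emph{Does the bound follow directly from optimality conditions?}
\end{center}

\paragraph{Contributions.}
We show that it does. For the first obstacle, one variational inequality gives the norm, the accuracy and the Lipschitz constant of a penalized best response. For the second, no approximate maximizer or stability argument is needed: the empirical objective lies below its tangent plane at a fixed population maximizer, so the bias is controlled by the variance of one sample mean. These tools are classical, and we credit them below. Our contribution is the resulting proof of the full theorem, together with its sharper form (Table \ref{table}).

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Shape in $\theta$ & Metric & Bound\\
\hline
\citep[Theorem 1(b)]{lei} & $\mu$-strongly concave & PR & $(1+\ell/\mu)L\epsilon$\\
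\hline
\citep[Lemma 1]{opzz} & concave & PR & $2C_p\sqrt{L\ell\epsilon}+L\epsilon$\\
\hline
\citep[Theorem 3]{opzz} & concave & PG & $2C_p\sqrt{L\ell\epsilon}+L\epsilon+4L_\theta^*C_e/\sqrt n$\\
\hline
Lemma \ref{lem:risk} below & concave & PR & $C_p\sqrt{L\ell\epsilon}+L\epsilon$\\
\hline
Theorem \ref{thm:main} below & concave & PG & $C_p\sqrt{L\ell\epsilon}+L\epsilon+L_\theta^*C_e/\sqrt n$\\
\hline
\end{tabular}
\caption{Expected generalization error of an $\epsilon$-stable learner in primal risk (PR) and primal gap (PG). See Section \ref{sec:bound} for the constants.}
\label{table}
\end{table}

\subsection{Related work}

\paragraph{Stability of minimax learners.}
Farnia and Ozdaglar \citep{farnia} and Lei et al.\ \citep{lei} study the primal risk under strong concavity, where the exact best response is Lipschitz. The idea of substituting a Lipschitz \emph{approximate} best response in the concave case comes from \citep{opzz}. We keep that idea and their splitting of the error into two parts. Bassily, Guzm\'an and Menart \citep{bassily} cite the $\sqrt\epsilon$ bound of \citep{opzz} as the best of its kind, and obtain optimal convex-concave rates by designing a particular algorithm. The recent analysis of Zeng, Lei and Ying \citep{zeng} concerns the weak primal-dual risk, where the maximum is outside the expectation. The proof in \citep{opzz} is the only earlier proof of the primal gap theorem that we know.

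\paragraph{Penalizing the maximizer.}
A strongly concave penalty on the inner problem is the standard device of Tikhonov regularization and Nesterov smoothing \citep{nesterov}. The Lipschitz dependence of a strongly concave maximizer on a parameter, proved by adding two optimality conditions, is also standard \citep{nesterov,lin}. In generalization theory, penalties have been used to stabilize empirical minimizers \citep{shalev} and empirical saddle points \citep{jzhang}. Zhang, Hu, Zhang and He \citep{szhang} use the same penalty as ours for nonconvex-concave problems, with stationarity as the metric.

\paragraph{Empirical optimal values.}
Guigues, Juditsky and Nemirovski \citep[Proposition 1]{guigues} control the empirical optimal value of a convex stochastic program on a compact set through first-order information at one population optimizer. Our tangent plane argument is a version of theirs in expectation, with the empirical capacity in place of the radius of the set.

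\section{Preliminaries}\label{sec:prelim}

\subsection{Problem formulation}

We follow the notation of \citep{opzz}. Norms are Euclidean, and $B(0,R)$ is the closed ball of radius $R$ about the origin.

\begin{Assumption}\label{ass:sets}
The domains $W$ and $\Theta$ are nonempty closed convex subsets of Euclidean spaces, and $W$ is bounded.
\end{Assumption}

The dataset $S=(z_1,\dots,z_n)$ consists of independent draws from $P_z$. Put
\[
r(w,\theta)=E_{z\sim P_z}f(w,\theta;z),\qquad r_S(w,\theta)=\frac1n\sum_{i=1}^nf(w,\theta;z_i).
\]

\begin{Definition}[Primal risk and primal gap]
The population and empirical primal risks are $r(w)=\max_{\theta\in\Theta}r(w,\theta)$ and $r_S(w)=\max_{\theta\in\Theta}r_S(w,\theta)$. The corresponding primal gaps are
\[
\Delta(w)=r(w)-\min_{u\in W}r(u),\qquad \Delta_S(w)=r_S(w)-\min_{u\in W}r_S(u).
\]
\end{Definition}

Fix $w^*\in\arg\min_{w\in W}r(w)$. An algorithm $A$, whose internal randomness is independent of the data, maps $S$ to a model $w_S^A\in W$.

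\begin{Definition}[Generalization errors]
We write
\[
\zeta_{gen}^P(A)=E_SE_A[r(w_S^A)-r_S(w_S^A)],\qquad
\zeta_{gen}^{PG}(A)=E_SE_A[\Delta(w_S^A)-\Delta_S(w_S^A)].
\]
\end{Definition}

\subsection{Stability of algorithms}

\begin{Definition}[$\epsilon$-stability]
We call $A$ $\epsilon$-stable if $E_A\|w_S^A-w_{S'}^A\|\le\epsilon$ whenever $S$ and $S'$ differ in one entry.
\end{Definition}

The definition in \citep{opzz} also requires the $\theta$-output of $A$ to be stable. That output does not enter either error, so we omit the requirement.

\section{Generalization of the Primal Gap}\label{sec:main}

\subsection{From stability to generalization}\label{sec:bound}

\begin{Assumption}\label{ass:concave}
For every $w$ and $z$, the function $f(w,\cdot;z)$ is concave and continuously differentiable on $\Theta$.
\end{Assumption}

\begin{Definition}[Capacity \citep{opzz}]
Let $\Theta(w)$ and $\Theta_S(w)$ be the sets of maximizers of $r(w,\cdot)$ and $r_S(w,\cdot)$ over $\Theta$. The population and empirical capacities are
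\[
C_p=\sup_{w\in W}\mathrm{dist}(0,\Theta(w)),\qquad C_e=\sup_S\sup_{w\in W}\mathrm{dist}(0,\Theta_S(w)).
\]
\end{Definition}

We take both capacities to be finite, since the theorem is otherwise vacuous. The sets $\Theta(w)$ and $\Theta_S(w)$ are closed, so they contain points of norm at most $C_p$ and $C_e$, respectively.

\begin{Assumption}\label{ass:smooth}
For all $w,w'\in W$, $\theta\in\Theta$ and $z$,
\[
\|\nabla_\theta f(w,\theta;z)-\nabla_\theta f(w',\theta;z)\|\le\ell\|w-w'\|.
\]
\end{Assumption}

\begin{Assumption}\label{ass:lip}
For all $w,w'\in W$, $\theta,\theta'\in\Theta\cap B(0,C_p)$ and $z$,
\[
|f(w,\theta;z)-f(w',\theta';z)|\le L(\|w-w'\|+\|\theta-\theta'\|).
\]
In addition, each $f(w^*,\cdot;z)$ is $L_\theta^*$-Lipschitz on $\Theta$.
\end{Assumption}

Assumptions 1--4 of \citep{opzz} imply ours with the same constants. There, the whole gradient of $f$ is Lipschitz in both variables, and $L$ refers to the larger ball $B(0,2C_p+1)$.

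If $\Theta$ has empty interior, we take $\nabla_\theta$ along its affine hull. This is an orthogonal projection of the gradient, so it preserves Assumption \ref{ass:smooth}. We then have $\|\nabla_\theta f(w^*,\theta;z)\|\le L_\theta^*$ on the relative interior of $\Theta$, and on all of $\Theta$ by continuity. By Assumption \ref{ass:smooth}, $\nabla_\theta f$ is therefore bounded, and dominated convergence gives $\nabla_\theta r=E_z\nabla_\theta f$.

The definitions give the decomposition used in \citep{opzz}:
\begin{equation}\label{eq:split}
\zeta_{gen}^{PG}(A)=\zeta_{gen}^P(A)+\underbrace{E_S\Big[\min_{w\in W}r_S(w)\Big]-r(w^*)}_{\text{Primal Min Error}}.
\end{equation}
Only the first part depends on the algorithm.

\begin{Lemma}\label{lem:risk}
Under Assumptions \ref{ass:sets}--\ref{ass:lip}, every $\epsilon$-stable algorithm $A$ satisfies $\zeta_{gen}^P(A)\le C_p\sqrt{L\ell\epsilon}+L\epsilon$.
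\end{Lemma}

We will bound the second part by $L_\theta^*C_e/\sqrt n$, which yields the main result.

\begin{Theorem}\label{thm:main}
Under Assumptions \ref{ass:sets}--\ref{ass:lip}, every $\epsilon$-stable algorithm $A$ satisfies
\[
\zeta_{gen}^{PG}(A)\le C_p\sqrt{L\ell\epsilon}+L\epsilon+\frac{L_\theta^*C_e}{\sqrt n}.
\]
\end{Theorem}

Each term is at most the corresponding term in \citep[Theorem 3]{opzz}, so that theorem follows in full. The complete proofs are in Appendix \ref{app:proofs}.

\subsection{Tightness}

Two examples, which the proof does not use, limit how far the bound can be improved. Write $\bar z=\frac1n\sum_iz_i$.

\begin{Example}[The order $\sqrt\epsilon$ in Lemma \ref{lem:risk}]
Take $W=\Theta=[-1,1]$, $z$ uniform on $\{\pm1\}$ and $f(w,\theta;z)=\theta(w-z)$, so that $\ell=C_p=1$ and $L=2$. The learner $w_S^A=\bar z$ is $\epsilon$-stable with $\epsilon=2/n$. Here $r(w)=|w|$ and $r_S(\bar z)=0$. Hence $\zeta_{gen}^P(A)=E|\bar z|\sim\sqrt{\epsilon/\pi}$ as $n\to\infty$.
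\end{Example}

\begin{Example}[The last constant in Theorem \ref{thm:main}]
Take $W=[0,1]$, $\Theta=B(0,1)\subset\mathbb R^d$, $z$ uniform on $\{\pm e_1,\dots,\pm e_d\}$ and $f(w,\theta;z)=w(\langle\theta,z\rangle-1)$. Then $r(w)=-w$, $r_S(w)=-w(1-\|\bar z\|)$ and $L_\theta^*=C_e=1$. The learner $w_S^A=0$ has $\epsilon=0$ and $\zeta_{gen}^{PG}(A)=E\|\bar z\|$. If the samples lie on distinct axes, then $\|\bar z\|=1/\sqrt n$. This event has probability tending to one as $d\to\infty$, so the error tends to the bound $1/\sqrt n$.
\end{Example}

\section{Comparison of the Two Proofs}\label{sec:comparison}

The proof in \citep{opzz} passes through seven lemmas (1 and 8--13 in the arXiv version). It also imports three results: the $O(1/s)$ convergence rate of gradient ascent, the nonexpansiveness of a gradient step on a smooth concave function, and the stability theorem of \citep{hardt}. We do not use the first two, and we prove what we need of the third in one display.

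\subsection{The primal risk}

Both proofs need a nearly optimal response that is bounded and Lipschitz in $w$. For a gradient ascent iterate, these properties require separate arguments about the trajectory, and those arguments use smoothness in $\theta$. For the penalized response, all three come from substitutions in inequality \eqref{eq:vi}, which also takes care of the constraint $\theta\in\Theta$. The penalty only selects a test point. It is never added to the loss being compared, so $L$ and $\ell$ do not change.

\subsection{The Primal Min Error}

Here \citep{opzz} builds a second, data-dependent run of gradient ascent. It proves that this run is stable, converts stability to generalization, and balances the result against the optimization error. All of these steps disappear. We linearize at a point that does not depend on the data, so the only random quantities left are averages of independent terms, and there is no parameter to tune.

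\section{Conclusions}

The primal gap bound for stable nonconvex-concave learners follows from first-order optimality, one exchange of samples, and the variance of a mean. This route improves two constants and does not require $\nabla_\theta f$ to be Lipschitz in $\theta$. The constant in the $1/\sqrt n$ term is optimal. We have not determined the best constant in the $\sqrt\epsilon$ term.

\appendix

\section{Existing Related Results}\label{app:existing}

We record the original theorem for comparison. It is not used below.

\begin{Theorem}[{\citep[Theorem 3]{opzz}}]
Under Assumptions 1--4 of \citep{opzz}, an algorithm $A$ whose two outputs are $\epsilon$-stable satisfies
\[
\zeta_{gen}^{PG}(A)\le\sqrt{4L\ell C_p^2}\,\sqrt\epsilon+\epsilon L+4L_\theta^*C_e/\sqrt n.
\]
\end{Theorem}

\section{Proofs in Section \ref{sec:main}}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:risk}}

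\textbf{Step 1.} Fix $\lambda>0$ and define the penalized response
\[
\theta_w=\arg\max_{\theta\in\Theta}\Big\{r(w,\theta)-\frac\lambda2\|\theta\|^2\Big\}.
\]
It exists and is unique, because the objective is continuous and strongly concave on a closed convex set. Concavity of $r(w,\cdot)$, followed by first-order optimality of $\theta_w$, gives
\begin{equation}\label{eq:vi}
r(w,\theta)-r(w,\theta_w)\le\langle\nabla_\theta r(w,\theta_w),\theta-\theta_w\rangle\le\lambda\langle\theta_w,\theta-\theta_w\rangle
\qquad\text{for all }\theta\in\Theta.
\end{equation}
Choosing $\theta\in\Theta(w)$ with $\|\theta\|\le C_p$, we get
\begin{equation}\label{eq:bias}
0\le r(w)-r(w,\theta_w)\le\lambda\|\theta_w\|\big(C_p-\|\theta_w\|\big)\le\lambda C_p^2/4.
\end{equation}
In particular, $\|\theta_w\|\le C_p$. Next, add \eqref{eq:vi} at $(w,\theta_{w'})$ to \eqref{eq:vi} at $(w',\theta_w)$. With $g=r(w,\cdot)-r(w',\cdot)$, this gives
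\[
\lambda\|\theta_w-\theta_{w'}\|^2\le g(\theta_w)-g(\theta_{w'})\le\ell\|w-w'\|\,\|\theta_w-\theta_{w'}\|,
\]
where the second inequality holds because $\|\nabla g\|\le\ell\|w-w'\|$ by Assumption \ref{ass:smooth}. Thus $w\mapsto\theta_w$ is $(\ell/\lambda)$-Lipschitz with values in $\Theta\cap B(0,C_p)$. By Assumption \ref{ass:lip}, the loss $h(w;z)=f(w,\theta_w;z)$ is $L(1+\ell/\lambda)$-Lipschitz in $w$.

\medskip\noindent
\textbf{Step 2.} For every $w$, we have $r(w)\le E_zh(w;z)+\lambda C_p^2/4$ by \eqref{eq:bias}, and $r_S(w)\ge\frac1n\sum_ih(w;z_i)$ because $\theta_w\in\Theta$. Let $S^i$ be $S$ with $z_i$ replaced by an independent copy. Then $w_{S^i}^A$ has the law of $w_S^A$ and is independent of $z_i$, so $E[E_zh(w_S^A;z)]=E[h(w_{S^i}^A;z_i)]$. Therefore
\[
\zeta_{gen}^P(A)\le\frac{\lambda C_p^2}4+\frac1n\sum_{i=1}^nE\big[h(w_{S^i}^A;z_i)-h(w_S^A;z_i)\big]
\le\frac{\lambda C_p^2}4+\frac{L\ell\epsilon}\lambda+L\epsilon,
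\]
where the last inequality uses Step 1 and $\epsilon$-stability. The infimum of the right side over $\lambda>0$ is $C_p\sqrt{L\ell\epsilon}+L\epsilon$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

Fix $\theta^*\in\Theta(w^*)$ and put
\[
\xi_S=\nabla_\theta r_S(w^*,\theta^*)-\nabla_\theta r(w^*,\theta^*).
\]
This is the centered average of the $n$ independent vectors $\nabla_\theta f(w^*,\theta^*;z_i)$, each of norm at most $L_\theta^*$. Hence $E\xi_S=0$ and $E\|\xi_S\|\le(E\|\xi_S\|^2)^{1/2}\le L_\theta^*/\sqrt n$.

Given $S$, choose $\hat\theta\in\Theta_S(w^*)$ with $\|\hat\theta\|\le C_e$. Then
\begin{align*}
\min_{w\in W}r_S(w)\le r_S(w^*,\hat\theta)
&\overset{\text{(i)}}{\le} r_S(w^*,\theta^*)+\langle\nabla_\theta r_S(w^*,\theta^*),\hat\theta-\theta^*\rangle\\
&\overset{\text{(ii)}}{\le} r_S(w^*,\theta^*)+\langle\xi_S,\hat\theta-\theta^*\rangle\\
&\overset{\text{(iii)}}{\le} r_S(w^*,\theta^*)+C_e\|\xi_S\|-\langle\xi_S,\theta^*\rangle.
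\end{align*}
Here (i) is concavity, (ii) is the optimality condition $\langle\nabla_\theta r(w^*,\theta^*),\hat\theta-\theta^*\rangle\le0$, and (iii) is Cauchy--Schwarz. In the last line, the first term has mean $r(w^*)$ and the third has mean zero. Consequently,
\[
E_S\Big[\min_{w\in W}r_S(w)\Big]-r(w^*)\le\frac{L_\theta^*C_e}{\sqrt n}.
\]
Substituting this and Lemma \ref{lem:risk} into \eqref{eq:split} proves the theorem. \hfill$\square$

\end{document}
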